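# The size of the polyhedral description of a mixing set with any gcd pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixing set with a free continuous variable and any number of capacities. Its *gcd pattern* records which capacities share which prime powers, and we attach to each pattern a *width* $w$. For data of encoding length $\varphi$, the convex hull has a linear extended formulation of size $\varphi^{O(w)}$. Conversely, every pattern whose width exceeds an absolute constant has instances that need size $\varphi^{\Omega(w)}$. Hence a class of patterns has compact linear formulations if and only if its width is bounded. Under the Exponential Time Hypothesis, the same condition characterizes polynomial-time optimization.

## Model:

$$X=\{(s,x)\in\mathbb R\times\mathbb Z^N:\ s+a_ix_t\ge b_t,\ \forall t\in N_i,\ i\in K\}$$

where $K=\{1,\dots,k\}$, the nonempty sets $N_i$ partition $N$, $|N|=n$, the capacities $a_i$ are positive integers and the $b_t$ are integers. For $t\in N_i$ we also write $a_t$ for $a_i$.

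**Notation:** $P$ is the convex hull of $X$, and $\operatorname{xc}(P)$ is the least number of inequalities in a linear extended formulation of $P$. The data, including the objective when there is one, have encoding length $\varphi$, and each number has at most $B$ bits. Unit vectors are written $\mathbf e_j$.

For a prime power $q$ let $S_q=\{i\in K: q\mid a_i\}$. The **pattern** $\mathcal S$ is the family of the sets $S_q$ other than $\emptyset$ and $K$. Multiplying all capacities by the same integer does not change it. Every family $\mathcal S$ of nonempty proper subsets of $K$ is a pattern: choose pairwise coprime integers $q_S>1$ and set

$$a_i=\prod_{S\in\mathcal S:\ i\in S}q_S. \tag{1}$$

Let $M\subseteq I\subseteq K$. We call $M$ a **module** of $I$ if, for each $i\in I\setminus M$, the value $\gcd(a_i,a_j)$ is the same for all $j\in M$. Equivalently, every $S\in\mathcal S$ that meets both $M$ and $I\setminus M$ contains $M$. The set $I$ is **indecomposable** if it has no module $M$ with $2\le |M|<|I|$. The **width** $w$ is the largest size of an indecomposable subset of $K$, or $2$ if $k=1$. It depends only on $\mathcal S$.

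**Example 1.** Let $p_0,\dots,p_k$ be distinct primes, $k\ge2$.

| capacities | width |
|---|---|
| $33,\ 55$ | $2$ |
| $33,\ 55,\ 77,\ 154$ | $2$ |
| $33,\ 55,\ 165$ | $3$ |
| $a_1\mid a_2\mid\dots\mid a_k$ | $2$ |
| $p_0p_1,\ p_0p_2,\dots,\ p_0p_k$ | $2$ |
| $p_0p_1,\ p_1p_2,\dots,\ p_{k-1}p_k$ | $k$ |

In the last two lines no capacity divides another. The divisibility order therefore does not determine the width.

**Earlier work:** Günlük and Pochet [14] described the mixing set with one capacity. With $s\ge0$, two divisible capacities were treated in [8]. Any number of divisible capacities admits polynomial algorithms and compact formulations [27, 6, 7]. Agra and Constantino [2] described $P$ for a free variable $s$ and two arbitrary capacities, using circuits weighted by remainders modulo $\gcd(a_1,a_2)$. For arbitrary capacities and $s\ge0$, Eisenbrand and Rothvoß [11] proved NP-hardness through Diophantine approximation, and Deppert and Jansen [9] give an algorithm whose running time is proportional to the least common multiple. These results leave open which structures of capacities lie on each side.

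**Results:** We settle this question for gcd patterns.

- Every instance has a formulation of size $\varphi^{O(w)}$, and of size $O(n^3)$ when $w=2$ (Theorem 1).
- For *every* pattern of width $w\ge w_0$, some instances with that pattern have $\operatorname{xc}(P)\ge\varphi^{\alpha w}$. Here $\alpha>0$ and $w_0$ are absolute constants (Theorem 3).
- For each fixed pattern with $w\ge3$, optimization takes time $n^{\lceil w/2\rceil+1}(B+\log n)^{O(w)}$ (Proposition 2). Under the $k$-SUM conjecture the exponent of $n$ cannot be less than $\lceil w/2\rceil$ (Theorem 4).

The lower bounds concern the worst instance with a given pattern, not every capacity vector with that pattern. Their main step is Theorem 2, which realizes any indecomposable pattern by capacities whose reciprocals satisfy a short linear relation that no proper subset can imitate.

## Decomposition:

For real $s$ let $\sigma_t(s)=(s-b_t)\bmod a_t\in[0,a_t)$, and put

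$$Q=\operatorname{conv}\{\sigma(s):s\in\mathbb R\}+\mathbb R^N_+ .$$

The map $(s,x)\mapsto(s+a_tx_t-b_t)_{t\in N}$ sends $P$ onto $Q$. Its fibres are lines parallel to $(L,(-L/a_t)_t)$, where $L=\operatorname{lcm}(a_1,\dots,a_k)$, and translation by this vector leaves $X$ invariant. So $P$ is the preimage of $Q$, and $\operatorname{xc}(P)=\operatorname{xc}(Q)$. An objective that is bounded below on $P$ has the form $v\sigma+\text{constant}$ with $v\ge0$.

Modules of sets of rows are defined as above, using the capacities $a_t$. They are modules of an edge-coloured complete graph, and the next lemma is a form of modular decomposition [10].

**Lemma 1:** *In polynomial time one can build a rooted tree whose nodes are modules of $N$, whose root is $N$ and whose leaves are the singletons, such that every non-leaf node is the disjoint union of between $2$ and $w$ children.*

*Proof.* Maintain a partition of $N$ into modules, starting with the singletons, and a set $R$ containing one row of each part. The gcd of the capacities of two rows in different parts depends only on those parts.

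While $|R|\ge2$, take a smallest module $R'$ of $R$ with $|R'|\ge2$ and merge the corresponding parts. Their union is a module of $N$. Every module of $R'$ is a module of $R$, so $R'$ is indecomposable. Since two rows of the same $N_i$ form a module, $|R'|\le w$. To find $R'$, start from each pair and repeatedly add any row that violates the definition of a module. ∎

For a node $M$ and an integer $z$ let $g_M=\gcd\{a_t:t\in M\}$ and

$$Q_M(z)=\operatorname{conv}\{\sigma_M(s): s\equiv z \pmod{g_M}\}+\mathbb R^M_+ ,$$

where $\sigma_M=(\sigma_t)_{t\in M}$. Suppose $M$ has children $M_1,\dots,M_r$. Write $g_j=g_{M_j}$, and let $\Lambda_M\subseteq\mathbb Z^r$ be the lattice generated by $g_M\mathbf 1$ and the vectors $g_j\mathbf e_j$. For $t\in M$ and $\mathbf t=(t_1,\dots,t_r)\in M_1\times\dots\times M_r$ let

$$C(t,\mathbf t)=\mathbb Z^r_+\cap\big(\Lambda_M+(b_t-b_{t_j})_{j}\big).$$

**Proposition 1:** *We have $Q=\operatorname{conv}\bigcup_{t\in N}Q_N(b_t)$ and $Q_{\{t\}}(b_t)=\mathbb R_+$. For a non-leaf node $M$ and $t\in M$,*

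$$Q_M(b_t)=\operatorname{conv}\bigcup_{\mathbf t}\ \bigcup_{\tau\in C(t,\mathbf t)}\ \prod_{j=1}^r\big(Q_{M_j}(b_{t_j})+\tau_j\mathbf 1\big). \tag{2}$$

*Proof.* A vector $\tau\in\mathbb Z^r_+$ lies in $C(t,\mathbf t)$ exactly when some $z\equiv b_t\pmod{g_M}$ satisfies $z\equiv b_{t_j}+\tau_j\pmod{g_j}$ for all $j$.

Let $s\equiv b_t\pmod {g_M}$. Let $\tau_j$ be the least of the values $\sigma_u(s)$, $u\in M_j$, attained at $u=t_j$. Then $s-\tau_j\equiv b_{t_j}\pmod{g_j}$ and $\sigma_{M_j}(s)=\sigma_{M_j}(s-\tau_j)+\tau_j\mathbf 1$. This proves the inclusion $\subseteq$ in (2). The same argument, applied to $N$ and any real $s$, gives the formula for $Q$. The formula for a leaf is immediate.

Conversely, take $\tau\in C(t,\mathbf t)$ and a corresponding $z$. Since $\sigma_u(s+\tau_j)\le\sigma_u(s)+\tau_j$, the $j$th factor in (2) is contained in $Q_{M_j}(z)$. It remains to show that $\prod_jQ_{M_j}(z)\subseteq Q_M(z)$.

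Choose any $s_j\equiv z\pmod{g_j}$. If $u\in M_j$ and $u'\in M_{j'}$ with $j\ne j'$, the module property shows that $\gcd(a_u,a_{u'})$ divides both $g_j$ and $g_{j'}$. Hence the congruences $s\equiv s_j\pmod{a_u}$, for all $j$ and $u\in M_j$, are pairwise compatible. By the Chinese remainder theorem they have a common solution $s$. It satisfies $s\equiv z\pmod{g_M}$ and $\sigma_{M_j}(s)=\sigma_{M_j}(s_j)$ for all $j$. ∎

**Theorem 1:** *$P$ has an extended formulation of size $O(n^{w+2}(B+1)^w)$, which can be constructed in time $\varphi^{O(w)}$. If $w=2$, it has one of size $O(n^3)$.*

*Proof.* In (2) it suffices to use the vertices of $\operatorname{conv}C(t,\mathbf t)$, because every point of $C(t,\mathbf t)$ dominates a convex combination of them. A vertex $\tau$ has $\tau_j<g_j$, since otherwise it is the midpoint of $\tau\pm g_j\mathbf e_j$.

Following Hayes and Larman [15], cover these points by the $(B+1)^r$ boxes whose sides are $\{0\}$ or $[2^l,2^{l+1})$, $0\le l<B$. If a vertex $\tau$ shared its box with another point $\tau'\in C(t,\mathbf t)$, it would be the midpoint of $\tau'$ and $2\tau-\tau'\in C(t,\mathbf t)$. So if $V(t,\mathbf t)$ contains one point of $C(t,\mathbf t)$ from each box that has one, it contains all the vertices. Each such point is found by integer programming in $O(r)$ variables, in time $r^{O(r)}\varphi^{O(1)}$ [18].

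We now convexify the unions as in [3, 24]. Introduce variables $\mu_{M,t}\ge0$ for $t\in M$, and $\lambda_{M,t,\mathbf t,\tau}\ge0$ for non-leaf $M$ and $\tau\in V(t,\mathbf t)$. Impose

$$\sum_{t\in N}\mu_{N,t}=1,\qquad \mu_{M,t}=\sum_{\mathbf t,\tau}\lambda_{M,t,\mathbf t,\tau},\qquad \mu_{M_j,u}=\sum_{t,\tau}\ \sum_{\mathbf t:\,t_j=u}\lambda_{M,t,\mathbf t,\tau}, \tag{3}$$

$$s+a_ux_u-b_u\ \ge\sum_{M,j:\ u\in M_j}\ \sum_{t,\mathbf t,\tau}\tau_j\,\lambda_{M,t,\mathbf t,\tau},\qquad u\in N. \tag{4}$$

By (2) and induction from the leaves, for fixed values $\mu_{M,t}$ the constraints and terms belonging to the subtree of $M$ describe $\sum_t\mu_{M,t}Q_M(b_t)$. Here a zero multiple is read as $\mathbb R^M_+$. Thus (3)–(4) project onto $P$. There are fewer than $n$ non-leaf nodes, which gives the size bound.

If $r=2$, then $g_M=\gcd(g_1,g_2)$ and $\Lambda_M=g_M\mathbb Z^2$. There is a single vertex, $\tau_j=(b_t-b_{t_j})\bmod g_M$. For $w=2$ the number of variables $\lambda$ is therefore $\sum_M|M||M_1||M_2|\le n\binom n2$. ∎

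**Separation:** A point lies in $P$ exactly when (3)–(4) is feasible at that point, and otherwise a Farkas certificate gives a violated inequality. Separation and optimization thus take time $\varphi^{O(w)}$.

For optimization the exponent can be halved by meeting in the middle [16].

**Proposition 2:** *For a fixed pattern of width $w\ge3$, linear optimization over $X$ takes time $n^{\lceil w/2\rceil+1}(B+\log n)^{O(w)}$.*

*Proof.* Build the tree by first merging the rows of each $N_i$, two parts at a time. This gives fewer than $n$ binary nodes, followed by fewer than $k$ other nodes. By (2), the values $f(M,t)=\min\{\sum_{u\in M}v_u\sigma_u:\sigma\in Q_M(b_t)\}$ satisfy

$$f(M,t)=\min_{\mathbf t,\ \tau\in C(t,\mathbf t)}\ \sum_j\Big(f(M_j,t_j)+\tau_j\sum_{u\in M_j}v_u\Big).$$

Take an optimal vertex $\tau$ and guess its box. Let $R_j=2^l$ if $\tau_j\in[2^l,2^{l+1})$, and $R_j=1/2$ if $\tau_j=0$. In the norm $\max_j|\cdot_j|/R_j$, the vector $\tau$ has length at most $2$. Every nonzero $\lambda\in\Lambda_M$ has length greater than $1$, since otherwise $\tau\pm\lambda\in C(t,\mathbf t)$. Hence the coordinates of $\tau$ in a basis of $\Lambda_M$ that is reduced for this scaling [21] are bounded by a function of $r$.

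Write $(b_t-b_{t_j})_j=p'+p''$, where $p'$ depends on the first $\lfloor r/2\rfloor$ entries of $\mathbf t$ and $p''$ on the others. Reduce both modulo $\Lambda_M$ into the fundamental parallelepiped of the basis. Then $\tau=p'+p''+\lambda$ for one of a bounded number of lattice vectors $\lambda$.

For each such $\lambda$ we must minimize a function of the first half of $\mathbf t$ plus a function of the second half, subject to $p'+p''+\lambda\ge0$. This is a batch of orthogonal range queries and takes $O(n^{\lceil r/2\rceil}\log^rn)$ operations [4]. All candidates produced are feasible, whatever the guess. Summing over the guesses, the nodes and the rows $t$ gives the bound. ∎

## Isolated relations:

Fix a pattern $\mathcal S$ with $m$ sets, and an indecomposable set $I$ with $|I|=w\ge3$. A **relation** is a vector $c\in\mathbb Z^I$ with

$$\sum_{j\in I}c_j/a_j=0.$$

For $\rho\ge1$, a nonzero relation $c$ is **$\rho$-isolated** if no nonzero relation $c'$ has a zero entry and satisfies $|c'_j|\le\rho|c_j|$ for all $j$. In particular, $c$ itself has no zero entry.

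**Example 1 (cont.)** The capacities $33,55,165$ have the same pattern as $p,\ p+1,\ p(p+1)$ for any $p\ge2$. The latter satisfy the relation $(1,-1,-1)$. Every nonzero relation with a zero entry has an entry of absolute value at least $p$, so $(1,-1,-1)$ is $(p-1)$-isolated.

**Theorem 2:** *For every integer $\rho\ge2$ there are capacities of the form (1) with a $\rho$-isolated relation on $I$. The capacities and the relation have $O(\log\rho)$ bits and can be computed in time polynomial in $\log\rho$. The constants depend only on $\mathcal S$.*

We first order $I$, then choose the magnitude of each entry of the relation, and finally take the $q_S$ to be values of generic polynomials. Say that $S\in\mathcal S$ *leaves* $J\subseteq I$ if it meets both $J$ and $I\setminus J$.

**Lemma 2:** *The elements of $I$ can be numbered $1,\dots,w$ so that the following holds. For every $i$ and every nonempty $J\subseteq\{i+1,\dots,w\}$ other than $\{2,\dots,w\}$, some $S\in\mathcal S$ with $i\notin S$ leaves $J$.*

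*Proof.* Start from a nonempty proper subset $A$ of $I$. While some $S$ leaves $A$ and does not contain $I\setminus A$, add $S\cap I$ to $A$. At the end $I\setminus A$ is a nonempty proper module of $I$, hence a single element. None of the sets added contains that element.

Run this process from an arbitrary singleton $\{u\}$, and give the remaining element the number $1$. For $i=2,\dots,w$, run it from $\{1,\dots,i-1\}$, and give the remaining element the number $i$.

Let $i\ge2$. In the $i$th run, $J$ is disjoint from the initial set and contained in the final one. The first added set that meets $J$ also meets the current $A$, which is disjoint from $J$. It therefore leaves $J$.

For $i=1$, apply the same argument to whichever of $J$ and $\{2,\dots,w\}\setminus J$ does not contain $u$. It gives an added set that meets both. ∎

Use this numbering from now on. Put $\Delta=4wm$ and $d=\Delta^w$, and let

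$$D(J,i)=d\cdot|\{S\in\mathcal S:\ i\notin S,\ S\cap J\ne\emptyset\}|.$$

**Lemma 3:** *There are integers $e_2,\dots,e_w\in[0,dm]$ such that*

$$\sum_{j=2}^we_j=D(\{2,\dots,w\},1) \tag{5}$$

*and, for all $i$ and $J$ as in Lemma 2,*

$$\sum_{j\in J}(e_j+2)\le D(J,i). \tag{6}$$

*Proof.* Let $\ell_1=0$ and $\ell_h=\Delta^{h-1}$ for $2\le h\le w$. Every $S$ that meets $I$ distributes $d$ units among the elements of $S\cap I$. Call $h=\min(S\cap I)$ its *head*. Each other element receives $\ell_h$, and the head receives the rest, which is at least $\ell_w$. Let $\pi_S(J)$ be the amount that $S$ gives to $J$, and let $e_j=\sum_S\pi_S(\{j\})$.

For $J\subseteq\{i+1,\dots,w\}$,

$$D(J,i)-\sum_{j\in J}e_j=\sum_{S:\ i\notin S,\ S\cap J\ne\emptyset}\pi_S(I\setminus J)\ -\sum_{S:\ i\in S}\pi_S(J).$$

A set containing $i$ has head at most $i$, so the second sum is at most $mw\ell_i$. For $i=1$ and $J=\{2,\dots,w\}$ both sums vanish, which proves (5).

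In all other cases, take the set $S$ given by Lemma 2. If its head is outside $J$, then $\pi_S(I\setminus J)\ge\ell_w$. If its head is in $J$, then the head is at least $i+1$, and an element of $S\cap I$ outside $J$ receives at least $\ell_{i+1}$. The difference is therefore at least $\ell_{i+1}-mw\ell_i\ge2w$. ∎

Set $e_1=2dm+1$. For parameters $\gamma_{S,l}$, with $S\in\mathcal S$ and $1\le l\le d$, define

$$p_S(T)=\prod_{l=1}^d(1+\gamma_{S,l}T),\qquad A_j=\prod_{S\ni j}p_S,\qquad \hat A_j=\prod_{S\not\ni j}p_S .$$

We need the GM-MDS theorem of coding theory, proved by Lovett [23] and by Yildiz and Hassibi [26]. We use Lovett's version [23, Theorem 1.7], with its distinguished root translated to $0$. Independence over a prime field implies independence over $\mathbb Q$.

> *Let $\gamma_1,\gamma_2,\dots$ be indeterminates, and let $f_j=x^{\nu_j}\prod_{l\in Z_j}(x+\gamma_l)$, $j\in I'$, be polynomials of degree less than $r$. Suppose that for every nonempty $J'\subseteq I'$*
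> $$\sum_{j\in J'}(r-\deg f_j)+\deg\gcd_{j\in J'}f_j\le r .$$
> *Then the polynomials $x^\mu f_j$, $j\in I'$, $0\le\mu<r-\deg f_j$, are linearly independent over $\mathbb Q(\gamma)$.*

**Lemma 4:** *The $\gamma_{S,l}$ can be chosen as distinct positive integers so that, for every proper subset $I'$ of $I$, the polynomials $T^\nu\hat A_j$, $j\in I'$, $0\le\nu\le e_j+1$, are linearly independent over $\mathbb Q$.*

*Proof.* First regard the $\gamma_{S,l}$ as indeterminates. Let $r=e_1+dm+2$ and

$$f_j(x)=x^{\,e_1-e_j+\deg A_j}\prod_{S\not\ni j}\ \prod_{l}(x+\gamma_{S,l}).$$

Then $r-\deg f_j=e_j+2$. With $T=1/x$, we have $x^\mu f_j=x^{r-1}T^{e_j+1-\mu}\hat A_j(T)$. So it suffices to check the hypothesis above.

Let $J'\subseteq I'$ be nonempty, $i=\min J'$ and $J=J'\setminus\{i\}$. The gcd divides $f_i$. It lacks all $d$ factors of each $S$ that avoids $i$ and meets $J$, so its degree is at most $\deg f_i-D(J,i)$. The left side of the hypothesis is therefore at most

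$$r+\sum_{j\in J}(e_j+2)-D(J,i).$$

This is at most $r$: trivially if $J=\emptyset$, and otherwise by (6), which applies because $J'\ne I$.

For each $I'$, some minor of the coefficient matrix is thus a nonzero polynomial in $\gamma$. Choose distinct positive integers at which none of these finitely many polynomials vanishes. ∎

*Proof of Theorem 2.* Fix $\gamma$ as in Lemma 4 and let $\kappa=\prod_{S,l}(1+\gamma_{S,l})$. Let $\xi$ be a large multiple of all the nonzero differences between the $\gamma_{S,l}$. A prime dividing two of the numbers $1+\gamma_{S,l}\xi$ would divide $\xi$, which is impossible. So the numbers $q_S=p_S(\xi)$ are pairwise coprime, and the capacities $a_j=A_j(\xi)$, $j\in K$, have the form (1).

*There is a short relation.* Modulo $a_1^{-1}\mathbb Z$, the sums $\sum_{j=2}^wc_j/a_j$ take at most $\operatorname{lcm}\{a_j:j\in I\}/a_1$ values. By (5) this number is at most $\kappa\,\xi^{e_2+\dots+e_w}$. The pigeonhole principle gives a nonzero relation $c$ with

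$$|c_j|\le\kappa\,\xi^{e_j} \tag{7}$$

for $j\ge2$. Since $|c_1|\le a_1\sum_{j\ge2}|c_j|\le w\kappa^2\xi^{2dm}$, the bound (7) also holds for $j=1$ once $\xi\ge w\kappa$. Such a vector can be found by integer programming in fixed dimension [22].

*There is no short relation with a zero entry.* Let $c'$ be a relation supported on $I'\ne I$, with $|c'_j|<\xi^{e_j+1}$ for all $j$. Expanding in base $\xi$, write $c'_j=u_j(\xi)$, where $u_j\in\mathbb Z[T]$ has degree at most $e_j$ and coefficients of absolute value less than $\xi$.

The polynomial $F=\sum_{j\in I'}u_j\hat A_j$ vanishes at $\xi$, so $F=(T-\xi)G$ with $G\in\mathbb Z[T]$. Its coefficients satisfy $|F_\nu|\le w\kappa\xi$ and $F_\nu=G_{\nu-1}-\xi G_\nu$. By induction on $\nu$, $|G_\nu|\le2w\kappa$. Thus $G$ belongs to a finite set that does not depend on $\xi$.

Let $W$ be the rational span of the $T^\nu\hat A_j$ with $j\in I'$ and $\nu\le e_j$. Then $TG-\xi G=F\in W$. For a given $G\notin W$ this can hold for at most one value of $\xi$. So for all sufficiently large $\xi$ we have $G\in W$, say $G=\sum_{j\in I'}v_j\hat A_j$ with $\deg v_j\le e_j$. Then

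$$\sum_{j\in I'}\big(u_j-(T-\xi)v_j\big)\hat A_j=0 .$$

Lemma 4 gives $u_j=(T-\xi)v_j$, and so $c'=0$.

Finally take the least admissible $\xi$ greater than $\kappa\rho$. Then $\rho|c_j|<\xi^{e_j+1}$ by (7), so $c$ is $\rho$-isolated, and $\xi=O(\rho)$. ∎

## Lower bounds:

An isolated relation allows the mixing set to test whether $w$ numbers add up to zero. Keep $\mathcal S$ and $I$ fixed. Given $U\ge2$ and nonempty lists $Y_1,\dots,Y_w\subseteq\mathbb Z\cap[-U,U]$, let

$$\Omega=\Big\{y\in Y_1\times\dots\times Y_w:\ \sum_jy_j=0\Big\}.$$

A *test* is a function $h(y)=\sum_jh_j(y_j)$, with $h_j:Y_j\to\{0,1\}$, such that $h\ge1$ on $\Omega$. We write $\operatorname{rk}_+$ for nonnegative rank.

**Proposition 3:** *In time $(\sum_j|Y_j|)(\log U)^{O(1)}$ one can construct an instance with pattern $\mathcal S$ and $B=O(\log U)$. It has $|Y_j|$ rows of capacity $a_j$ for each $j\in I$, one row for each other capacity, and the following properties.*

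*(i) One linear optimization over $X$ decides whether $\Omega$ is empty.*

*(ii) For every finite family of tests, the matrix with entries $h(y)-\frac12$, indexed by the tests $h$ and by $y\in\Omega$, has nonnegative rank at most $\operatorname{xc}(P)+2$.*

*Proof.* We use the transference theorem [19]: there is an integer $\kappa_w$ such that, for any lattice in a normed space of dimension at most $w$, the covering radius times the dual norm of a shortest nonzero dual lattice vector is at most $\kappa_w$.

Put $\eta=1/(2wU)$ and $\epsilon=\eta/(8w^2)$. Apply Theorem 2 with $\rho=2\kappa_w/\epsilon$. Multiply all capacities by $\epsilon^{-1}\prod_j|c_j|$, which changes neither the pattern nor the relations.

*Step 1: the rows.* On $\mathbb R^w$ use the norm $\|\theta\|=\sum_j|c_j||\theta_j|$. Let $\omega=(1/a_j)_{j\in I}$, $\Gamma=\mathbb Z^w+\mathbb R\omega$ and $\zeta=\mathbf e_1/c_1$. We have $c\cdot\Gamma\subseteq\mathbb Z$, $c\cdot\zeta=1$ and $|c\cdot\theta|\le\|\theta\|$. Hence

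$$\operatorname{dist}(\lambda\zeta,\Gamma)\ge\operatorname{dist}(\lambda,\mathbb Z)\qquad\text{for all }\lambda\in\mathbb R. \tag{8}$$

Fix $j$ and consider the image of $\mathbb Z^w$ in $\mathbb R^w/(\mathbb R\omega+\mathbb R\mathbf e_j)$. It is a lattice whose dual consists of the relations $c'$ with $c'_j=0$, and the dual norm is $\max_i|c'_i|/|c_i|$. By isolation and transference, every point of $\mathbb R^w$ is within $\epsilon/2$ of $\Gamma+\mathbb R\mathbf e_j$.

After rounding, we obtain for each $y\in Y_j$ a multiple $\theta_{j,y}\in[0,1)$ of $\epsilon/|c_j|$ such that

$$\operatorname{dist}(\theta_{j,y}\mathbf e_j,\ \Gamma+\eta y\zeta)\le\epsilon. \tag{9}$$

It is computed by mixed integer programming in fixed dimension [22]. Let $\beta_{j,y}=\theta_{j,y}-w\epsilon/|c_j|$. Introduce a row $(j,y)$ with capacity $a_j$ and right-hand side $a_j\beta_{j,y}$, which is an integer. Each capacity outside $I$ gets one row with right-hand side $0$, and these rows play no further part.

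*Step 2: three estimates.* For $y\in Y_1\times\dots\times Y_w$ put

$$\Psi(s,y)=\sum_j|c_j|\,\sigma_{j,y_j}(s)/a_j .$$

Note that $\sigma_{j,y_j}(s)/a_j$ is the fractional part of $s/a_j-\beta_{j,y_j}$. By (9), the vector $\theta=(\theta_{j,y_j})_j$ is within $w\epsilon$ of $\Gamma+\eta(\sum_jy_j)\zeta$.

(a) *If $y\in\Omega$, some $s_y$ has $\Psi(s_y,y)\le\eta/4$.* There are $s_y\in\mathbb R$ and $z\in\mathbb Z^w$ with $\|s_y\omega-z-\theta\|\le w\epsilon$. Then $0\le s_y/a_j-z_j-\beta_{j,y_j}\le2w\epsilon/|c_j|$ for all $j$. So $\Psi(s_y,y)\le2w^2\epsilon=\eta/4$.

(b) *If $y\notin\Omega$, then $\Psi(s,y)\ge\eta/2$ for all $s$.* The value $\Psi(s,y)$ is at least the distance from $(\beta_{j,y_j})_j$ to $\Gamma$. Since $\eta\le|\eta\sum_jy_j|\le1/2$, (8) shows that this distance is at least $\eta-w\epsilon-w^2\epsilon\ge\eta/2$.

(c) *If $y\ne y'$ in $Y_j$, then $|c_j|\operatorname{dist}(\beta_{j,y}-\beta_{j,y'},\mathbb Z)\ge\eta/2$.* The left side is at least the distance from $(\theta_{j,y}-\theta_{j,y'})\mathbf e_j$ to $\Gamma$. By (8) and (9), this is at least $\eta-2\epsilon$.

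*Step 3: the objective.* The points $\beta_{j,y}$, $y\in Y_j$, cut the circle $\mathbb R/\mathbb Z$ into arcs. Let $\delta_{j,y}$ be the length of the arc that ends at $\beta_{j,y}$. By (c), $|c_j|\delta_{j,y}\ge\eta/2$.

As functions of $s$, the expressions

$$\sum_{y\in Y_j}\delta_{j,y}\,\sigma_{j,y}(s)/a_j\qquad\text{and}\qquad\min_{y\in Y_j}\sigma_{j,y}(s)/a_j$$

have the same slope and the same jumps, so they differ by a constant. This is the identity behind the mixing inequalities [14].

Let $y_j(s)$ attain the minimum, and let $y(s)=(y_j(s))_j$. We obtain an affine function $\Phi$, in which $\sigma_{j,y}/a_j$ has coefficient $|c_j|\delta_{j,y}$, such that

$$\Phi(\sigma(s))=\min_y\Psi(s,y)=\Psi(s,y(s)).$$

By (a) and (b), the minimum of $\Phi$ over $Q$ is at most $\eta/4$ if $\Omega\ne\emptyset$, and at least $\eta/2$ otherwise. This proves (i).

*Step 4: the slack matrix.* If $|Y_j|\ge2$ and $y^+$ follows $y$ on the circle, then

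$$\big(\sigma_{j,y^+}(s)-\sigma_{j,y}(s)\big)/a_j+\delta_{j,y^+}$$

equals $1$ when $y_j(s)=y$ and $0$ otherwise. So for each test $h$ there is an affine function $H$ with $H(\sigma(s))=h(y(s))$, in which every $\sigma_{j,y}/a_j$ has coefficient at least $-1$. Consider the inequality

$$H(\sigma)+\frac2\eta\,\Phi(\sigma)\ge1. \tag{10}$$

Its coefficients are nonnegative. At $\sigma(s)$ both terms are nonnegative. The first is at least $1$ if $y(s)\in\Omega$, and otherwise the second is at least $1$ by (b). Thus (10) is valid for $Q$.

For $y\in\Omega$, (a) and (c) give $y(s_y)=y$. The slack of (10) at $\sigma(s_y)$ is therefore $h(y)-1+u_y$, where $u_y=2\Psi(s_y,y)/\eta\in[0,\frac12]$ does not depend on $h$. This slack matrix has nonnegative rank at most $\operatorname{xc}(Q)+1$ [25]. Adding the nonnegative matrix with entries $\frac12-u_y$, which has rank at most one, proves (ii). ∎

To apply (ii) we use a theorem of Kothari, Meka and Raghavendra [20, Theorem 1.7]. For $f:\{0,1\}^p\to\mathbb R_+$, let $\deg_+f$ be the least $r$ such that $f$ is a sum of nonnegative functions that each depend on at most $r$ variables. For $l$-bit strings let $\operatorname{ip}(x,x')=x_1+x'_1+\sum_ix_ix'_i \bmod 2$.

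> *There are constants $c_0,C_0>0$ such that, if $f$ has mean $1$ and $l\ge C_0\log p$, the matrix $M_f$ with entries $f(\operatorname{ip}(x^1,x'^1),\dots,\operatorname{ip}(x^p,x'^p))$ satisfies*
> $$\operatorname{rk}_+M_f\ge2^{\,c_0l\,(\deg_+(f+1/p)-8\deg f)}.$$

We take $f$ from an inconsistent parity system on an expander, as in [13, 12].

**Theorem 3:** *There are absolute constants $\alpha>0$ and $w_0$ such that every pattern of width $w\ge w_0$ has instances, with arbitrarily large $\varphi$, for which $\operatorname{xc}(P)\ge\varphi^{\alpha w}$.*

*Proof.* Let $\nu\in\{w-2,w-1\}$ be even. For large $w$ there is a cubic graph $G$ on $\nu$ vertices in which every set $W$ of at most $\nu/2$ vertices has at least $|W|/10$ outgoing edges [5]. Number its edges $1,\dots,p$, where $p=3\nu/2$.

Prescribe a parity at each vertex, with odd total. For $z\in\{0,1\}^p$, let $\operatorname{viol}(z)$ count the vertices at which the sum of the incident $z_e$ has the wrong parity. Then $\operatorname{viol}\ge1$, and

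$$f=\frac{\operatorname{viol}-1/2}{(\nu-1)/2}$$

is nonnegative, has mean $1$ and has degree $3$.

*The bound on $\deg_+$.* Let $r=\lceil\nu/20\rceil-1$, and assume $r\ge3$. If $F$ is a set of at most $r$ edges, then by expansion $G-F$ has a component with more than $\nu/2$ vertices. Choose a vertex in that component. Let $\mu_F$ be the law of $z_F$ when $z$ is uniform among the assignments that violate only this vertex.

Flipping $z$ along a path of $G-F$ shows that $\mu_F$ does not depend on the vertex chosen. The large components are nested, so $\mu_{F'}$ is a marginal of $\mu_F$ for $F'\subseteq F$. These laws therefore define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $r$, which is nonnegative on nonnegative functions of at most $r$ variables.

If $F$ consists of the three edges at a vertex, that vertex is outside the large component. Hence $\tilde{\mathbb E}[\operatorname{viol}]=0$ and

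$$\tilde{\mathbb E}\,[f+1/p]=-\frac1{\nu-1}+\frac2{3\nu}<0 .$$

So $\deg_+(f+1/p)>r$.

*The lists.* Orient the edges. For each vertex $v$, let $Y_v$ consist of the numbers

$$\sum_{e\ni v}\pm\,x^e\,2^{l(e-1)},\qquad 0\le x^e<2^l,$$

with sign $+$ for outgoing edges and $-$ for incoming edges. Let the remaining lists be $\{0\}$, and take $U=2^{lp}$.

An equation $\sum_e\Delta_e2^{l(e-1)}=0$ with integers $|\Delta_e|<2^l$ forces all $\Delta_e=0$. Thus each element of $Y_v$ determines its three labels $x^e$, and a selection sums to zero exactly when the two ends of every edge use the same label. So $\Omega$ corresponds to the set of all labellings $x=(x^e)_e$.

For another labelling $x'$, let $h_v$ indicate whether the bits $\operatorname{ip}(x^e,x'^e)$, $e\ni v$, violate the parity at $v$. Put $h_j=0$ on the remaining lists. This defines a test for each $x'$, and the matrix in Proposition 3(ii) is a positive multiple of $M_f$. Hence

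$$\operatorname{xc}(P)\ge2^{\,c_0l(r-24)}-2 .$$

The instance has between $2^{3l}$ and $k+w2^{3l}$ rows, and $B=O(l)$. So $\varphi\le2^{4l}$ for all large $l$. Since $r\ge w/20-2$, the theorem follows. ∎

Proposition 3(i) gives lower bounds on running time. The Exponential Time Hypothesis (ETH) says that 3-SAT has no subexponential algorithm [17]. The $k$-SUM conjecture (see [1]) says that, for fixed $w\ge3$ and $\varepsilon>0$, one cannot decide in time $O(n^{\lceil w/2\rceil-\varepsilon})$ whether $w$ lists of $n$ integers with $O(\log n)$ bits contain a selection with sum zero.

**Theorem 4:**

*(i) Under the $k$-SUM conjecture, for each pattern of width $w\ge3$ and each $\varepsilon>0$, no algorithm optimizes over all instances with that pattern in time $n^{\lceil w/2\rceil-\varepsilon}B^{O(1)}$.*

*(ii) Under ETH there are absolute constants $\alpha'>0$ and $w_0'$ such that, for each pattern of width $w\ge w_0'$, no algorithm optimizes over all instances with that pattern in time $O(\varphi^{\alpha'w})$.*

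*Proof.* Part (i) is immediate from Proposition 3(i).

For (ii), the sparsification lemma [17] and the usual reduction from 3-SAT give a constant $\delta>0$ such that Subset Sum with $r$ items of $O(r)$ bits cannot be solved in time $O(2^{\delta r})$. Split the items evenly into $w-1$ groups and list the subset sums of each group. Let the last list contain only the negative of the target.

Proposition 3 produces an instance whose size and construction time are at most $2^{r/(w-1)}r^{O(1)}$. With $\alpha'=\delta/2$ and $w\ge\max\{3,1/\alpha'\}$, an algorithm as in (ii) would solve Subset Sum in time $2^{3\delta r/4}r^{O(1)}$, a contradiction. ∎

## Classification:

The set $X^+=X\cap\{s\ge0\}$ is a special case of the model. Add a row $s+a_0x_0\ge0$ with $a_0=L$, and keep $s$ free. Every solution can be translated to one with $x_0=0$ without changing the slacks. So $\operatorname{conv}X^+$ is affinely isomorphic to the polyhedron $Q$ of the enlarged set. Its pattern is $\mathcal S^+=\{S\cup\{0\}:S\in\mathcal S\}$, whose width we denote by $w^+$.

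Theorems 1, 3 and 4(ii) hold for $X^+$ with $w^+$ in place of $w$. For the lower bounds, note that (1) applied to $\mathcal S^+$ gives $a_0=\operatorname{lcm}(a_1,\dots,a_k)$. Both proofs use at least one list with a single element, which we assign to the index $0$ if $0\in I$. The row of capacity $a_0$ is then unique, and a translation of $s$ makes its right-hand side zero.

**Theorem 5:** *Let $\mathcal C$ be any class of patterns. The sets $X$ with pattern in $\mathcal C$ have linear extended formulations of size polynomial in $\varphi$ if and only if $w$ is bounded on $\mathcal C$. Under ETH, linear optimization over these sets takes polynomial time if and only if $w$ is bounded on $\mathcal C$. Both statements hold for $X^+$ with $w^+$ in place of $w$.*

*Proof.* If the width is bounded, apply Theorem 1. Otherwise, for any proposed exponent, $\mathcal C$ contains a pattern for which $\alpha w$ and $\alpha'w$ exceed it. Apply Theorems 3 and 4(ii) to that pattern. ∎
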